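\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\good}{\cA_{\mathrm{good}}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\Sw}{S^{\mathtt{CW}}}
\newcommand{\sigS}{\tilde S^{\mathtt{CW}}}
\newcommand{\ana}{\texttt{ANACONDA}}
\newcommand{\base}{\texttt{CondaLet}}

\title{\bfseries ANACONDA Revisited: A Short Dynamic Regret Proof\\ for Adaptive Non-Stationary Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

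\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the dynamic regret bound of Kleine Buening and Saha for non-stationary dueling bandits. For their algorithm \ana, with $K$ arms and horizon $T$, we bound the expected regret by $O\big(K\log(K\wedge T)\log^2(T)\sum_i\sqrt{\tau_{i+1}-\tau_i}\big)$, where the $\tau_i$ are the unknown rounds at which the Condorcet winner changes. This contains their main theorem. Two observations shorten the analysis. First, all replays that are pending at a given round behave afterwards like a single elimination process. Second, a deterministic telescoping inequality bounds the regret of an arm by a weighted count of the replays that would expose it.
\end{abstract}

\section{Introduction}

In Dueling Bandits (DB) \cite{yue}, a learner repeatedly picks two arms and sees only which of them wins a noisy comparison. When preferences drift, it is natural to compete with the arm that is best in each round, and to ask for a guarantee that does not require knowing how often this arm changes. Kleine Buening and Saha \cite{KS} obtained the first such guarantee. Their algorithm \ana{} has dynamic regret $\tilde O(K\sqrt{(\Sw+1)T})$, where $\Sw$ is the unknown number of Condorcet winner switches.

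The algorithm eliminates arms and revives them through randomly scheduled, recursively nested replays. Its analysis \cite[Appendix A]{KS} splits the regret of each arm at the round when the arm stops being considered good. The first part is handled through bad segments, a bad round, perfect replays and a Chernoff bound. The second part is divided by type of segment and by type of replay, and one of the resulting cases repeats the earlier construction with a second bad round. This suggests two questions.
\begin{quote}
\textbf{Q.1:} \emph{Can the nested replays be analyzed together, with no distinction between regret before and after elimination?}

\textbf{Q.2:} \emph{Can timely detection be proved without bad segments and bad rounds?}
\end{quote}

\subsection{Our Contributions}
The answer to both questions is yes.
\begin{itemize}
\item \textbf{One Elimination Process for the Whole Stack (towards Q.1).} From any round onwards, the calls already started play from a decreasing chain of arm sets. One harmonic sum covers all of them, including the root call (Lemma~\ref{lem:chain}).

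\item \textbf{Detection by Telescoping (towards Q.2).} The regret of an arm is bounded by a weighted count of the windows on which it is large (Lemma~\ref{lem:scales}). The weights match the replay probabilities, so detection follows from $1-x\le e^{-x}$ and is argued only once.

\item \textbf{The Full Theorem for the Same Algorithm.} We recover \cite[Theorem 3.1]{KS} with one factor $\log T$ lowered to $\log(K\wedge T)$ (Theorem~\ref{thm:main}). Section~\ref{sec:analysis} is the entire proof and invokes no result from the literature. Reproving one lemma also gives the bound for significant switches (Section~\ref{sec:sst}).
\end{itemize}

\subsection{Related Works}
Adapting to an unknown number of changes by random re-exploration goes back to \cite{auer,chen}. It was extended to best arm switches by Abbasi-Yadkori et al.\ \cite{abbasi} and by Suk and Kpotufe \cite{SK}. The bad segments of \cite{KS} come from these two works, and its replay schedule from \cite{SK}. For DB, Saha and Gupta \cite{SG} treat known non-stationarity. Suk and Agarwal \cite{SA23,SA24} analyze other replay algorithms and improve the dependence on $K$ under further assumptions on the preferences. Recently, Zhang \cite{zhang} obtained parameter-free switching regret for multi-armed bandits with a loss table fixed in advance. That result does not directly apply here, because the standard reduction from DB \cite{ailon} creates losses that depend on past play. We know of no earlier proof of the theorem other than that of \cite{KS}.

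Several ingredients below are borrowed. Lemmas~\ref{lem:conc} and~\ref{lem:phase}, the harmonic sum over arms, and the count of episodes have counterparts in \cite{KS,SK}. The first lemma uses the usual exponential moment proof of Freedman's inequality, as in \cite{beyg}. Confined and unconfined replays, and the summation of their probabilities, are from \cite{KS}. Nesting of replays is used in \cite{SK} to cover the rounds in which a given arm is played. The principle that large regret offers many chances of detection underlies \cite{auer,chen,abbasi,SK}, and Lemma~\ref{lem:scales} resembles a dyadic stopping-time decomposition averaged over all shifts of the grid. What we add is the treatment of the whole stack as one chain, the resulting decomposition into blocks, and the telescoping form of the detection argument.

\section{Problem Setting}

Let $K,T\ge2$. Logarithms are to base $2$, and intervals are sets of consecutive integers.

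\paragraph{Non-Stationary Dueling Bandits.}
An adversary fixes matrices $P_1,\dots,P_T\in[0,1]^{K\times K}$ in advance, with $P_t(a,b)+P_t(b,a)=1$. In round $t$ the learner plays $(a_t,b_t)$ and observes $o_t\sim\mathrm{Bern}(P_t(a_t,b_t))$. Put $\delta_t(a,b)=P_t(a,b)-1/2$. Each $P_t$ has a \emph{Condorcet winner} (CW) $a_t^*$, meaning that $\delta_t(a_t^*,a)>0$ for all $a\ne a_t^*$. We write
\[
\Delta_t(a)=\delta_t(a_t^*,a)\in[0,\tfrac12],\qquad
\Delta_I(a)=\sum_{t\in I}\Delta_t(a),\qquad
\DR(T)=\sum_{t=1}^T\frac{\Delta_t(a_t)+\Delta_t(b_t)}2 .
\]

\paragraph{Measure of Non-Stationarity.}
Let $\tau_1<\dots<\tau_{\Sw}$ be the rounds $t$ with $a_t^*\ne a_{t-1}^*$. Cutting $[T]$ just before these rounds partitions it into \emph{phases}. For an interval $I$, set
\[
\Psi(I)=\sum_{\text{phases }J\subseteq I}\sqrt{|J|},\qquad\text{and}\qquad \Psi=\Psi([T])\ge\sqrt T .
\]

\section{The Algorithm: \ana}

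We recall the algorithm of \cite{KS}. In round $t$ it draws both arms from an active set $\cA_t$.

\paragraph{Gap Estimates.}
The gap $\delta_t(b,a)$ is estimated by $\hat\delta_t(b,a)=|\cA_t|^2\,\mathbf 1\{a_t=b,\ b_t=a\}\,o_t-1/2$.

\paragraph{Elimination Rule.}
For a constant $C$, arm $a$ \emph{fails} on an interval $I$ with $|I|\ge2$ if
\begin{equation}\label{eq:elim}
\max_{b\in[K]}\sum_{t\in I}\hat\delta_t(b,a)>C\log(T)\,\theta(I),
\qquad\text{where }\theta(I)=K\sqrt{(|I|-1)\vee K^2}.
\end{equation}
Let $\cG(I)$ be the set of arms that fail on no subinterval of $I$. This set shrinks as $I$ grows.

\paragraph{Episodes and Replays.}
Algorithms~\ref{alg:main} and~\ref{alg:base} use the durations $\cM=\{2,4,8,\dots,2^{\lceil\log T\rceil}\}$. The clock $t$ is global, while $\cA$ is local to each call. The first call of an episode is its \emph{root}, and the other calls starting within the episode are \emph{replays}.

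\begin{algorithm}[ht]
\caption{\ana{} \cite{KS}}\label{alg:main}
\begin{algorithmic}[1]
\STATE $t\gets1$
\WHILE{$t\le T$}
\STATE open a new episode $\ell$: $t_\ell\gets t$ and $\good\gets[K]$
\STATE draw independent $B_{s,m}\sim\mathrm{Bern}\big(1/\sqrt{m(s-t_\ell)}\big)$ for $t_\ell<s\le T$ and $m\in\cM$
\STATE run $\base(t_\ell,T+1-t_\ell)$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\base(s,m)$ \cite{KS}}\label{alg:base}
\begin{algorithmic}[1]
\STATE $\cA\gets[K]$
\WHILE{$t\le T\wedge(s+m)$ and $\good\ne\emptyset$}
\STATE $\cA_t\gets\cA$; play $a_t,b_t$ drawn independently and uniformly from $\cA_t$
\STATE $\good\gets\good\cap\cG([t_\ell,t))$; then $t\gets t+1$
\STATE if $B_{t,m'}=1$ for some $m'$, run $\base(t,m')$ with the largest such $m'$
\STATE $\cA\gets\cA\cap\cG([s,t))$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

If $\cA_t$ is empty, then $\good$ becomes empty and $t$ is the last round of its episode. The pseudocode of \cite{KS} does not say what is played in that case, and we allow any pair.

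\subsection{Main Result}

\begin{thm}[Dynamic Regret of \ana]\label{thm:main}
Fix any $C\ge4$ in \eqref{eq:elim}, and put $\tau_0=1$ and $\tau_{\Sw+1}=T$. There is a constant $c$, depending only on $C$, such that
\[
\E[\DR(T)]\le c\,K\log(K\wedge T)\log^2(T)\sum_{i=0}^{\Sw}\sqrt{\tau_{i+1}-\tau_i}.
\]
\end{thm}

The Cauchy--Schwarz inequality turns this into a bound in terms of $\Sw$.

\begin{cor}
With the same constant, $\E[\DR(T)]\le c\,K\log^3(T)\sqrt{(\Sw+1)T}$.
\end{cor}

\begin{rem}[Relation to the Original Statement]
Theorem 3.1 of \cite{KS} is Theorem~\ref{thm:main} with $\log^3(T)$ as the logarithmic factor. As its proof shows, it too concerns expected regret, a preference sequence fixed in advance, and a sufficiently large universal constant $C$.
\end{rem}

\section{Regret Analysis of \ana}\label{sec:analysis}

\paragraph{The Challenge.}
A call that stays inside one phase keeps the CW active and therefore notices bad arms. A call that outlives a switch may already have discarded the new CW, and it must wait for a later replay to expose its bad arms. Many such calls can be pending at once.

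\paragraph{Key Ideas.}
We cut an episode into blocks wherever a replay starts that is scheduled to outlast its phase. Within a block, all older calls count as one elimination process. If the block ends $n$ rounds into the episode, their waiting costs about $\sqrt n$. A cut at that point has probability about $1/\sqrt{nd}$, where $d$ is the time left in the phase. Thus $n$ cancels, and the terms $1/\sqrt d$ add up to $O(\Psi)$.

\subsection{Preliminaries}

We have $\Psi\le1+\sum_i\sqrt{\tau_{i+1}-\tau_i}\le2\sum_i\sqrt{\tau_{i+1}-\tau_i}$, so it suffices to prove the theorem with $\Psi$ in place of the sum. If $K^2>T$, then $\DR(T)\le T\le K\Psi$. Hence we assume $4\le K^2\le T$, and we set
\[
L=2CK\log T,\qquad H=\sum_{k=1}^K\frac1k\le2\log K .
\]

\paragraph{The Stack.}
The \emph{span} of a call $\base(s,m)$ is the part of $[s,s+m]$ that lies in its episode. Let $\sigma_t$ be the starting round of the call that plays round $t$. Every round in the span of a call is played by that call or by one started later. Therefore
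\begin{equation}\label{eq:stack}
\cA_t=\cG([\sigma_t,t))\supseteq\cG([s,t))\qquad\text{whenever $t$ is in the span of a call started at $s$.}
\end{equation}

\paragraph{The Schedule.}
For a round $s$ in episode $\ell$, let $n_s=s-t_\ell$. A coin $B_{s,m}$ affects play only if $s$ belongs to the episode that drew it, and it is not read before round $s$. We may therefore take independent uniform variables $U_{s,m}\in[0,1]$, for $s\in[T]$ and $m\in\cM$, and let
\[
B_{s,m}=\mathbf 1\big\{n_s\ge1\text{ and }U_{s,m}\le1/\sqrt{mn_s}\big\}.
\]
Here $n_s$ is determined by the earlier rounds, so it is independent of $U_{s,m}$.

Let $\cF_{t-1}$ be generated by all the $U_{s,m}$ and by the pairs and outcomes of the rounds before $t$. It determines $\cA_t$. The mean $\mu_t(b,a)=\E[\hat\delta_t(b,a)\mid\cF_{t-1}]$ equals $\delta_t(b,a)$ if $a,b\in\cA_t$, and $-1/2$ otherwise. In both cases $\mu_t(b,a)\le\delta_t(b,a)$. If $\cA_t\neq\emptyset$, the conditional expected regret of round $t$ is
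\[
r_t=\sum_{a\in\cA_t}\frac{\Delta_t(a)}{|\cA_t|},
\]
and we put $r_t=0$ otherwise.

\begin{lem}\label{lem:conc}
Let $\cE$ be the event that $\big|\sum_{t\in I}(\hat\delta_t(b,a)-\mu_t(b,a))\big|\le4\log(T)\,\theta(I)$ for all arms $a,b$ and all intervals $I\subseteq[T]$. Then $\Pr(\cE^c)\le15/T$.
\end{lem}
\begin{proof}
The variable $\hat\delta_t(b,a)+1/2$ lies in $[0,K^2]$ and has conditional mean at most $1$. So $X_t=\hat\delta_t(b,a)-\mu_t(b,a)$ satisfies $|X_t|\le K^2\le\theta(I)$ and $\E[X_t^2\mid\cF_{t-1}]\le K^2$. Applying $e^x\le1+x+x^2$ for $|x|\le1$ one round at a time gives
\[
\E\exp\Big(\pm\sum_{t\in I}X_t/\theta(I)\Big)\le\exp\big(K^2|I|/\theta(I)^2\big)\le e^2 .
\]
By Markov's inequality and a union bound, $\Pr(\cE^c)\le2K^2T^2\cdot e^2T^{-4}\le15/T$.
\end{proof}

\begin{lem}\label{lem:phase}
On $\cE$, the following hold for every interval $I$ inside a phase.
\begin{enumerate}
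\item[(i)] $\cG(I)\ne\emptyset$.
\item[(ii)] If $I$ is an initial segment of the span of a call, then $\Delta_I(a)\le L\sqrt{|I|}$ for all $a\in\cG(I)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $a^*$ be the CW of the phase. For $t\in I$ and all $b$ we have $\mu_t(b,a^*)\le\delta_t(b,a^*)\le0$. Since $C\ge4$, it follows that $a^*\in\cG(I)$, which proves (i).

Part (ii) is trivial if $|I|\le K^2$, so let $|I|>K^2$, in which case $\theta(I)\le K\sqrt{|I|}$. By \eqref{eq:stack}, $a,a^*\in\cG(I)\subseteq\cA_t$ for all $t\in I$, and so $\mu_t(a^*,a)=\Delta_t(a)$. As $a$ does not fail on $I$, we get $\Delta_I(a)\le(C+4)\log(T)\,\theta(I)\le L\sqrt{|I|}$.
\end{proof}

\subsection{Bounding the Regret of the Stack}

\begin{lem}\label{lem:chain}
Let $[p,q)$ lie in one episode. Suppose that $\Delta_{[p,t)}(a)\le\beta$ for all $t\in[p,q)$ and all $a\in\cG([p,t))$. Then
\[
\sum_{t\in[p,q):\ \sigma_t\le p}r_t\le H\,(\beta+1/2).
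\]
\end{lem}
\begin{proof}
Consider only the rounds in this sum. If $t<t'$ are two of them, then $\sigma_{t'}\le p\le t<t'$, so $t$ is in the span of the call that plays $t'$. By \eqref{eq:stack},
\[
\cA_t\supseteq\cG([\sigma_{t'},t))\supseteq\cG([\sigma_{t'},t'))=\cA_{t'} .
\]
Thus the active sets form a decreasing chain. For each arm $a$ occurring in the chain, let $t_a$ be its last round there, and list these arms by decreasing $t_a$. If $a$ is the $k$-th arm, every set of the chain that contains $a$ has at least $k$ elements. So $a$ contributes at most $\Delta_{[p,t_a]}(a)/k$ to the sum. This is at most $(\beta+1/2)/k$, because $a\in\cG([\sigma_{t_a},t_a))\subseteq\cG([p,t_a))$.
\end{proof}

\subsection{Bounding the Regret of a Surviving Arm}

Lemma~\ref{lem:phase} supplies $\beta$ within a phase. We now supply it across phases. A \emph{heavy window} for arm $a$ is an interval $W$ inside a phase with $|W|\in\cM$ and $\Delta_W(a)>L\sqrt{|W|}$. Define the deterministic quantity
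\[
\Lambda_I(a)=\sum_{W\subseteq I\text{ heavy for }a}\frac1{\sqrt{|W|}} .
\]

\begin{lem}\label{lem:scales}
For every arm $a$ and interval $I\subseteq[T]$, we have $\Delta_I(a)\le L\big(\Lambda_I(a)+6\Psi(I)+12\sqrt{|I|}\big)$.
\end{lem}
\begin{proof}
An interval consists of whole phases and at most two parts of phases. It is therefore enough to show $\Delta_I(a)/L\le\Lambda_I(a)+6\sqrt{|I|}$ for a nonempty $I$ inside one phase. For finite intervals $W\subset\mathbb Z$ and lengths $m\ge1$, put
\[
x(W)=\frac{\Delta_{W\cap I}(a)}L,\qquad f(W)=x(W)\wedge\sqrt{|W|},\qquad F_m=\frac1m\sum_{|W|=m}f(W).
\]
Let $M$ be the power of two with $M\le|I|<2M$. Then $F_1=\Delta_I(a)/L$. Also $F_M\le3\sqrt M$, since fewer than $3M$ intervals of length $M$ meet $I$.

Let $m\in\{2,4,\dots,M\}$, and write $W',W''$ for the halves of $W$. Each interval of length $m/2$ is a half of exactly two intervals of length $m$, so
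\[
F_{m/2}-F_m=\frac1m\sum_{|W|=m}\big(f(W')+f(W'')-f(W)\big).
\]
If $x(W)\le\sqrt m$, the summand is at most $0$ because $x$ is additive. Otherwise it is at most $(\sqrt2-1)\sqrt m$, and $W$ is either a heavy window in $I$ or one of at most $2m$ intervals that meet both $I$ and its complement. Summing over $m$ gives
\[
F_1-F_M\le\Lambda_I(a)+2(\sqrt2-1)\sum_{m=2,4,\dots,M}\sqrt m\le\Lambda_I(a)+3\sqrt M. \qedhere
\]
\end{proof}

Let $\cE'$ be the following event: for every arm $a$, interval $I\subseteq[T]$ and $n\in[T]$ with $\Lambda_I(a)>5\log(T)\sqrt n$, some heavy window $[s,s+m)\subseteq I$ for $a$ has $U_{s,m}\le1/\sqrt{mn}$. Distinct windows have independent variables $U_{s,m}$. Hence a given triple $(a,I,n)$ violates this with probability
\[
\prod_{W\subseteq I\text{ heavy for }a}\Big(1-\frac1{\sqrt{|W|\,n}}\Big)\le e^{-\Lambda_I(a)/\sqrt n}\le T^{-5}.
\]
There are at most $T^4$ triples, so $\cE'$ fails with probability at most $1/T$.

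\begin{lem}\label{lem:survivor}
On $\cE\cap\cE'$, if an interval $I$ lies within the first $n$ rounds of an episode and $a\in\cG(I)$, then $\Delta_I(a)\le L\big(6\Psi(I)+11\log(T)\sqrt n\big)$.
\end{lem}
\begin{proof}
Suppose that $\Lambda_I(a)>5\log(T)\sqrt n$, and let $W=[s,s+m)$ be the heavy window given by $\cE'$. Since $n_s<n$, either $s$ opens the episode or $B_{s,m}=1$. In both cases $W$ is an initial segment of the span of a call. As $a\in\cG(I)\subseteq\cG(W)$, Lemma~\ref{lem:phase}(ii) contradicts the heaviness of $W$. So $\Lambda_I(a)\le5\log(T)\sqrt n$. Now apply Lemma~\ref{lem:scales}, using $12\sqrt{|I|}\le6\log(T)\sqrt n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $d_s\ge1$ be the number of rounds from $s$ to the end of its phase, inclusive. Following \cite{KS}, a replay $\base(s,m)$ is \emph{confined} if $m<d_s$, so that $[s,s+m]$ lies in one phase. Cut each episode into \emph{blocks}, just before the starting round of every unconfined replay. A round $t$ in a block $[p,q)$ then either has $\sigma_t\le p$ or is played by a confined replay.

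\paragraph{Bounding Regret Within Blocks.}
Assume $\cE\cap\cE'$. For a block $[p,q)$ of episode $\ell$, Lemmas~\ref{lem:chain} and~\ref{lem:survivor} show that its rounds with $\sigma_t\le p$ contribute at most
\[
HL\big(6\Psi([p,q))+12\log(T)\sqrt{q-t_\ell}\big)
\]
to $\sum_tr_t$. If the block is the last of its episode, then $q-t_\ell$ is the episode's length $N_\ell$. Otherwise $q-t_\ell=n_q$ and an unconfined replay starts at $q$.

For a confined replay $\base(s,m)$, apply Lemma~\ref{lem:chain} to its span, with $\beta=L\sqrt m$ from Lemma~\ref{lem:phase}(ii). The rounds it plays contribute at most $2HL\sqrt m$.

Since the blocks are disjoint, the terms $\Psi([p,q))$ add up to at most $\Psi$. Thus, on $\cE\cap\cE'$,
\begin{equation}\label{eq:total}
\sum_{t=1}^Tr_t\le HL\big(6\Psi+12\log(T)\,(Y+Z_1)+2Z_2\big),
\end{equation}
where, with $s$ ranging over $[T]$ and $m$ over $\cM$,
\[
Y=\sum_\ell\sqrt{N_\ell},\qquad Z_1=\sum_s\sum_{m\ge d_s}B_{s,m}\sqrt{n_s},\qquad Z_2=\sum_s\sum_mB_{s,m}\sqrt m .
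\]

\paragraph{Counting Episodes.}
Every episode $I$ other than the last ends with $\good=\emptyset$, so $\cG(I)=\emptyset$. On $\cE$, Lemma~\ref{lem:phase}(i) shows that no such episode lies inside a phase. Hence each phase meets at most two episodes, and subadditivity of the square root gives $Y\le2\Psi$. Since always $Y\le T$, and $\Psi\ge2$, we obtain $\E Y\le2\Psi+15\le10\Psi$.

\paragraph{Summing Over Replays.}
Given $n_s\ge1$, the coin $B_{s,m}$ has mean $1/\sqrt{mn_s}$. Summing a geometric series and using $\sum_{k\le n}k^{-1/2}\le2\sqrt n$, we find
\[
\E Z_1\le\sum_s\sum_{m\ge d_s}\frac1{\sqrt m}\le\sum_s\frac4{\sqrt{d_s}}\le8\Psi,
\qquad
\E Z_2=|\cM|\;\E\sum_{s:\,n_s\ge1}\frac1{\sqrt{n_s}}\le2\lceil\log T\rceil\,\E Y .
\]
So the right-hand side of \eqref{eq:total}, which is nonnegative, has expectation $O(HL\log(T)\Psi)$. The event $\cE\cap\cE'$ fails with probability at most $16/T$, which adds at most $8$ to $\E\sum_tr_t$. Rounds with $\cA_t=\emptyset$ occur at most once per episode and add at most $\E Y/2$ to the expected regret. Altogether,
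\[
\E[\DR(T)]=O\big(HL\log(T)\,\Psi\big)=O\big(CK\log(K)\log^2(T)\,\Psi\big)
\]
with absolute implied constants. This proves Theorem~\ref{thm:main}. \qed

\section{Tighter Bounds Under SST and STI}\label{sec:sst}

The same argument gives the bound for significant switches in \cite[Theorem 5.1]{KS}. We take Strong Stochastic Transitivity (SST) and the Stochastic Triangle Inequality (STI) in their total-order form, as in \cite{SA23}, so that they also apply to tied arms.

\begin{assumption}[SST and STI]\label{asm}
In each round $t$ there is a total order $\succeq_t$ on the arms such that $a\succeq_tb\succeq_tc$ implies $0\le\delta_t(a,b)\vee\delta_t(b,c)\le\delta_t(a,c)\le\delta_t(a,b)+\delta_t(b,c)$.
\end{assumption}

Call arm $a$ \emph{unsafe} on an interval if some subinterval $I$ with $|I|\ge2$ has $\Delta_I(a)\ge\sqrt{K(|I|-1)}$. Starting from $\nu_0=1$, let $\nu_{i+1}$ be the least $\nu<T$, if there is one, such that all arms are unsafe on $[\nu_i,\nu)$. The resulting rounds $\nu_1,\dots,\nu_{\sigS}$ cut $[T]$ into $\sigS+1$ \emph{significant phases}.

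\begin{thm}
Under Assumption~\ref{asm}, for fixed $C\ge6$, \ana{} satisfies
\[
\E[\DR(T)]=O\Big(K\log(K\wedge T)\log^2(T)\sqrt{(\sigS+1)T}\Big).
\]
\end{thm}
\begin{proof}
The bound in terms of $\Psi$ used only that the phases form a fixed partition into intervals for which Lemma~\ref{lem:phase} holds. By Cauchy--Schwarz, it suffices to verify that lemma for significant phases, again assuming $K^2\le T$.

The CW is the top arm of $\succeq_t$. Applying Assumption~\ref{asm} to $a_t^*\succeq_tb\succeq_ta$ or to $a_t^*\succeq_ta\succeq_tb$ gives, for all arms $a,b$,
\begin{equation}\label{eq:tri}
\delta_t(b,a)\le\Delta_t(a)\le2\Delta_t(b)+\delta_t(b,a).
\end{equation}
By construction, each significant phase has an arm $a^\circ$ that is not unsafe on the phase with its last two rounds removed. So $\Delta_I(a^\circ)\le\sqrt{K|I|}+1\le2\theta(I)$ for every interval $I$ in the phase.

On $\cE$, the first inequality in \eqref{eq:tri} gives $\sum_{t\in I}\hat\delta_t(b,a^\circ)\le5\log(T)\,\theta(I)$ for all such $I$ and all $b$. Hence $a^\circ\in\cG(I)$, proving (i). In (ii) we may again assume $|I|>K^2$. Both $a$ and $a^\circ$ are active throughout $I$ by \eqref{eq:stack}, so the second inequality with $b=a^\circ$ yields
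\[
\Delta_I(a)\le4\theta(I)+(C+4)\log(T)\,\theta(I)\le L\sqrt{|I|}. \qedhere
\]
\end{proof}

\section{Discussion}

The guarantee of \ana{} follows from the nesting of its active sets and one inequality across scales. The dueling feedback enters only through Lemmas~\ref{lem:conc} and~\ref{lem:phase}, and the rest of the proof needs only bounded, nonnegative regrets $\Delta_t(a)$.

\paragraph{Future Work.}
We have not narrowed the factor $\sqrt K$ between Theorem~\ref{thm:main} and the $\Omega(\sqrt{K\Sw T})$ lower bound of \cite{SG}. In our proof it comes from the threshold \eqref{eq:elim}, which reflects the variance of uniformly sampled pairs. It would also be interesting to see whether Lemmas~\ref{lem:chain} and~\ref{lem:scales} shorten the analyses in \cite{SA23,SA24}, whose sampling rules are different.

\end{document}
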